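\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic Nonconvex Bilevel Optimization:\\ Optimal Rates Without Bounded Gradients or Bounded Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the dimension-free oracle complexity of finding stationary points of stochastic simple bilevel problems with smooth nonconvex objectives. The best published guarantee for $(\eps,\eps)$-stationarity that places no condition on the trajectory uses $\cO(\eps^{-4})$ upper-level and $\cO(\eps^{-7})$ lower-level stochastic gradients. It requires a bounded upper-level gradient and bounded variances. We show that neither is needed. With no gradient bound, a penalty method with lazy upper-level updates uses $\cO(\eps^{-3})$ and $\cO(\eps^{-6})$ stochastic gradients. If bounded variance is also relaxed to expected smoothness, it uses $\cO(\eps^{-4})$ and $\cO(\eps^{-6})$. These are cases of one formula, which covers arbitrary concave growth conditions on the gradient and the noise, heavy tails, and mean-square smoothness, and which gives $\cO(\eps^{-5/2})$ and $\cO(\eps^{-4})$ in the bounded case. In every case we prove matching lower bounds, for each level separately and for all randomized algorithms. The rates also hold in anytime form, with no logarithmic loss.
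\end{abstract}

\section{Introduction}

Let $\cH$ be a real Hilbert space. We study the \textit{stochastic simple bilevel problem}
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\cH}\Big\{f(x)\colon\quad x\in\argmin_{y\in\cH}g(y)\Big\},
\end{equation}
in which $f$ and $g$ are smooth, possibly nonconvex, and observed through samples. Global solutions are out of reach. The target is instead an $(\eps_f,\eps_g)$-stationary point in the sense of Cao et al.\ \cite{cao}, at which $\nabla g$ is small and $\nabla f+\lambda\nabla g$ is small for some $\lambda\ge0$.

With exact gradients, Cao et al.\ \cite{cao} find such points by Dynamic Barrier Gradient Descent (DBGD), a method of Gong et al.\ \cite{gong}. Ahmadi et al.\ \cite{ahmadi} gave the first stochastic guarantees, the fastest of which needs a condition on the trajectory. Cortild et al.\ \cite[Corollaries 3.1 and 3.2]{cortild} removed that condition, and reach $(\eps,\eps)$-stationarity with $\cO(\eps^{-4})$ upper-level and $\cO(\eps^{-7})$ lower-level stochastic gradients.

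The analyses in \cite{cao,ahmadi,cortild} assume that $\nabla f$ is uniformly bounded, and the stochastic ones also assume uniformly bounded variances. The first assumption excludes the most common selection rule, $f(x)=\|x\|^2$. The second typically fails for sampled least squares. In single-level optimization, stochastic gradient descent needs no gradient bound, and it keeps its rate when bounded variance is relaxed to expected smoothness \cite{khaled}. For Problem \eqref{eq:P}, we show that both assumptions can be removed, that each removal has a polynomial price, and what that price is. Table \ref{tab:comparison} lists the main cases.

\begin{table}[H]
\centering\small
\caption{Cost of $(\eps,\eps)$-stationarity. An entry $b$ stands for $\cO(\eps^{-b})$, and in the last six rows for $\Theta(\eps^{-b})$. Entries in parentheses assume mean-square smoothness.}
\label{tab:comparison}
\medskip
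\begin{tabular}{|l|cl|ccc|}
\hline
\textbf{Algorithm}&\textbf{$\nabla f$ bounded}&\textbf{Noise}&\textbf{Iter.}&\textbf{Upper}&\textbf{Lower}\\\hline
DBGD \cite{cao}&yes&none&2&2&2\\\hline
SDBPG$^{*}$ \cite{ahmadi}&yes&bounded variance&$1/\delta$&$2/\delta$&$3/\delta$\\
(VR-)PR-SDBPG \cite{ahmadi}&yes&bounded variance&4&8 (6)&10 (8)\\
SDBGD \cite{cortild}&yes&bounded variance&2&4&7\\\hline
This work&no&bounded variance&3&3 (5/2)&6 (9/2)\\
&no&expected smoothness&3&4 (3)&6 (9/2)\\
&no&Blum--Gladyshev&3&6 (4)&9 (6)\\
&yes&bounded variance&2&5/2 (2)&4 (3)\\
&yes&expected smoothness&2&3 (9/4)&4 (3)\\
&yes&Blum--Gladyshev&2&9/2 (3)&6 (4)\\\hline
\end{tabular}

\smallskip
{\footnotesize $^{*}$Under a rare-visit assumption with parameter $\delta\in(0,1/2]$. The results of \cite{ahmadi} also bound $\nabla g$.}
\end{table}

\textbf{Contributions.} Theorem \ref{thm:upper} gives convergence rates under general growth conditions on $\nabla f$ and on the noise, which may have infinite variance. Under the assumptions of \cite{cortild}, it yields the rates proved there with polynomially fewer samples, for a wider range of parameters, and with no loss in the anytime version. Theorem \ref{thm:lower} shows that, in every class considered, the numbers of samples and of sequential rounds are optimal at both levels, up to factors independent of $(\eps_f,\eps_g)$. Two effects follow. Expected smoothness is free at the lower level but not at the upper level. Also, a bound $\|\nabla f(x)\|\le G(1+\|x-x_0\|)^\alpha$ lowers the cost of $(\eps,\eps)$-stationarity exactly when $\alpha<1/3$.

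\textbf{Related Techniques.} Our method is assembled from known parts. The penalty $f+\lambda g$ is classical. It serves as a baseline in \cite{cao}, and is analyzed for convex $g$ in \cite{merchav}. Reusing the gradient of one summand over many steps is the idea of gradient sliding \cite{lan}. Our estimators are a median of means \cite{nemirovski,hsu} and the SARAH/SPIDER recursion \cite{nguyen,fang}. We control growing noise in the spirit of the single-level analyses \cite{khaled,wu}.

The lower bound follows the scheme of \cite{carmon,arjevani}, in which hidden directions are revealed one at a time by rare samples. Its heavy-tailed scaling comes from \cite{zhang,liu}, and Fazla et al.\ \cite{fazla} exploit distance-dependent noise in single-level lower bounds. We add two constructions. The first is a scalar bilevel problem that forces the multiplier, the distance travelled and the value of $f$ to be large together. The second is a chain whose descent is stored in $g$, while all information on the next direction sits in a bounded term that can be given to either level.

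\section{Problem Setup and Stationarity}\label{sec:setup}

Fix a starting point $x_0$. The letter $h\in\{f,g\}$ denotes a level, and $h_\xi$ is a random realization of $h$. We write
\[
r(x)=\|x-x_0\|\quad\text{and}\quad v_h(x)=h(x)-\inf h.
\]

\begin{assumption}\label{ass:problem}
For $h\in\{f,g\}$, the function $h=\E[h_\xi]$ is $L$-smooth, $\nabla h=\E[\nabla h_\xi]$, and $v_h(x_0)\le\Delta<\infty$. Moreover, $\argmin g\ne\emptyset$.
\end{assumption}

An \textit{envelope} is a continuous concave function $S\colon[0,\infty)^2\to[1,\infty)$ that is nondecreasing in each argument. By concavity, every envelope satisfies
\begin{equation}\label{eq:scale}
S(tu,tv)\le t\,S(u,v)\quad\text{for all }t\ge1.
\end{equation}

\begin{assumption}\label{ass:growth}
There are envelopes $\gamma,S_f,S_g$, constants $G,\sigma>0$ and exponents $p_f,p_g\in(1,2]$ such that, for all $x\in\cH$ and $h\in\{f,g\}$,
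\begin{enumerate}
\item $\|\nabla f(x)\|^2\le G^2\gamma(r(x),v_f(x))$;
\item $\big(\E\|\nabla h_\xi(x)-\nabla h(x)\|^{p_h}\big)^{2/p_h}\le\nu_h(x)^2:=\sigma^2\big(S_h(r(x)^2,v_f(x))+v_g(x)\big)$.
\end{enumerate}
\end{assumption}

Smoothness implies $\|\nabla h\|^2\le2Lv_h$. Hence the first item is \textit{no restriction at all} when $\gamma(u,v)=1+v$ and $G^2=2L$, whereas $\gamma\equiv1$ means that $\nabla f$ is bounded. For $p_f=p_g=2$, the second item covers the following noise models.
\begin{itemize}
\item \textit{Bounded variance}: take $S_f=S_g\equiv1$. With $\gamma\equiv1$, this contains the setting of \cite{cortild}.
\item \textit{Expected smoothness} \cite{khaled}, namely $\E\|\nabla h_\xi\|^2\le A_1v_h+A_2\|\nabla h\|^2+A_3$: take $S_f(u,v)=1+v$ and $S_g\equiv1$. It holds, for instance, if all realizations are $L$-smooth and nonnegative.
\item \textit{Blum--Gladyshev noise} \cite{alacaoglu}, namely variance at most $\sigma^2(1+r(x)^2)$: take $S_f(u,v)=S_g(u,v)=1+u$.
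\end{itemize}

We call level $h$ \textit{mean-square smooth} if $p_h=2$ and $\E\|\nabla h_\xi(x)-\nabla h_\xi(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$. This property is optional. When it is assumed, we also evaluate one sample at two points. It enters the results only through the exponent
\[
\chi_h=\begin{cases}1/2&\text{if level $h$ is assumed mean-square smooth},\\[2pt]
\dfrac{p_h}{2(p_h-1)}&\text{otherwise}.\end{cases}
\]

\begin{definition}[$(\eps_f,\eps_g)$-stationarity \cite{cao}]\label{def:stat}
We call $x$ \textit{$(\eps_f,\eps_g)$-stationary} if $\|\nabla g(x)\|^2\le\eps_g$ and $\|\nabla f(x)+\lambda\nabla g(x)\|^2\le\eps_f$ for some $\lambda\ge0$.
\end{definition}

As in \cite{cortild}, our upper bounds control both squared residuals in expectation. Our lower bounds already apply to success with constant probability, and allow any multiplier.

\section{Lazy Stochastic Penalty Gradient Descent}\label{sec:alg}

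The method takes a horizon $K\in\mathbb N$, a multiplier $\lambda\in[1,\sqrt K]$ and a batch constant $\kappa\ge1$. It descends on $f+\lambda g$ with a step-size of order $1/\lambda$. This is about $\lambda$ times smaller than the smoothness of $f$ requires, so one estimate of $\nabla f$ can serve for about $\lambda$ steps. Define
\begin{equation}\label{eq:params}
\begin{gathered}
K_f=\frac K\lambda,\qquad K_g=K,\qquad Q_f=\frac{K}{\lambda^2}\,S_f(K,\lambda),\qquad Q_g=K\,S_g(K,\lambda),\\
\Gamma=\min\{\gamma(\sqrt K,\lambda),\lambda\}.
\end{gathered}
\end{equation}
Up to constants, $K_h$ counts the estimates of $\nabla h$, the number $Q_h\ge1$ is the factor by which they reduce the squared noise, and $\Gamma$ bounds $\E\|\nabla f\|^2$ along the run.

Let $y_0,y_1,\dots$ be the successive points at which $\nabla h$ is estimated. The estimate at $y_j$ uses fresh independent samples, according to one of two rules.
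\begin{itemize}
\item \textbf{Median rule} (the default). Form three mini-batch means at $y_j$, each of size $\lceil(\kappa Q_h)^{\chi_h}\rceil$. Return the first member of a closest pair among them.
\item \textbf{Recursive rule} (under mean-square smoothness). Let $q_h=\lceil\sqrt{\kappa Q_h}\rceil$. If $q_h$ divides $j$, return a mini-batch mean of size $q_h^2$. Otherwise, add to the previous estimate the mean of $4q_h$ samples of $\nabla h_\xi(y_j)-\nabla h_\xi(y_{j-1})$.
\end{itemize}

\begin{algorithm}[H]
\caption{Lazy Stochastic Penalty Gradient Descent}\label{alg:main}
\begin{algorithmic}
\State Set $n=\lceil\lambda\rceil$ and $\eta=1/(4Ln)$.
\For{$k=0,\dots,K-1$}
\State If $n$ divides $k$, compute an estimate $\widehat\nabla f_k$ of $\nabla f(x_k)$. Otherwise, keep $\widehat\nabla f_k=\widehat\nabla f_{k-1}$.
\State Compute an estimate $\widehat\nabla g_k$ of $\nabla g(x_k)$.
\State Set $\hat d_k=\widehat\nabla f_k+\lambda\widehat\nabla g_k$ and $x_{k+1}=x_k-\eta\hat d_k$.
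\EndFor
\State Return $\hat x$, drawn uniformly from $x_0,\dots,x_{K-1}$.
\end{algorithmic}
\end{algorithm}

The next two results are proved in Appendix \ref{app:upper}.

\begin{theorem}[Residual Bounds]\label{thm:upper}
Under Assumptions \ref{ass:problem} and \ref{ass:growth}, the output of Algorithm \ref{alg:main} satisfies
\[
\E\|\nabla f(\hat x)+\lambda\nabla g(\hat x)\|^2\le C\,\frac{\lambda^2}K\quad\text{and}\quad\E\|\nabla g(\hat x)\|^2\le C\,\frac\Gamma{\lambda^2}.
\]
Level $h$ is sampled in at most $2K_h$ iterations, and at most $CK_hQ_h^{\chi_h}$ of its stochastic gradients are computed. The constant $C$ does not depend on $K$ or $\lambda$.
\end{theorem}

The algorithm does not use $\gamma$, $G$, $\Delta$ or $\sigma$. Any $\kappa\ge1$ is admissible. However, $C$ contains a factor $\exp(\cO(\sigma^2/\kappa))$, so one should take $\kappa$ proportional to $\sigma^2$ when $\sigma$ is large and known.

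\begin{corollary}[Convergence Rates]\label{coro:rates}
Let Assumptions \ref{ass:problem} and \ref{ass:growth} hold, and let $a\in(0,1/2)$.
\begin{enumerate}
\item \textbf{(Horizon-Dependent)} With $\lambda=K^a$, we have $\E\|\nabla f(\hat x)+\lambda\nabla g(\hat x)\|^2=\cO(K^{2a-1})$ and
\[
\E\|\nabla g(\hat x)\|^2=\begin{cases}\cO(K^{-a})&\text{with no bound on }\nabla f,\\
\cO(K^{\alpha-2a})&\text{if }\|\nabla f\|\le G(1+r)^\alpha\text{ with }0\le\alpha\le a.\end{cases}
\]
\item \textbf{(Anytime)} Run the method from $x_0$ with horizons $2^j$ and multipliers $2^{aj}$, for $j=0,1,\dots$. After any total number $K\ge1$ of iterations, the output and multiplier of the last completed run satisfy the same bounds. The numbers of samples used so far are of the same order as in the first item.
\end{enumerate}
\end{corollary}

For $\alpha=0$ and bounded variance, the rates $K^{2a-1}$ and $K^{-2a}$ are those of \cite[Corollary 3.1]{cortild}. There they are proved for $a<1/3$, at a total cost of order $K^{3-4a}$ at the upper level and $K^{5-6a}$ at the lower level. Our costs are of order $K^{2-3a}$ and $K^2$.

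\section{Optimality and Illustrations}\label{sec:lower}

In a \textit{call} at level $h$, an algorithm submits a finite list of points. A fresh sample $\xi$ is drawn, and the algorithm receives the value and gradient of $h_\xi$ at each point. Algorithms may be adaptive and randomized, and may submit and return arbitrary points. They must respect their budgets whatever answers they receive. The next two results are proved in Appendix \ref{app:lower}.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix any $L,\Delta,G,\sigma>0$, any envelopes and exponents, and the levels at which mean-square smoothness is imposed. There are $c,C>0$ with the following property. Let $64\le\lambda\le\sqrt K$, $h\in\{f,g\}$, $M\ge1$ and $\dim\cH\ge CMK^3$. Consider an algorithm that submits at most $M$ points in total.
\begin{enumerate}
\item If it makes at most $K_hQ_h^{\chi_h}/8$ calls at level $h$, then there is an instance satisfying the assumptions, with no noise at the other level, on which its output is $(c\lambda^2/K,\,c\Gamma/\lambda^2)$-stationary with probability at most $1/2$.
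\item If it makes at most $K_h/8$ calls at level $h$, the same holds on an instance with no noise.
\end{enumerate}
\end{theorem}

Since $M$ is arbitrary, extra work at one level cannot replace work at the other. Since a call may contain many points, the second item bounds the number of sequential rounds. The instances satisfy Assumption \ref{ass:growth} without the term $v_g$, so the theorem applies to each of the three named noise models.

\begin{corollary}[Oracle Complexity]\label{coro:complexity}
Let $\cH$ be infinite-dimensional and let $\eps_f,\eps_g>0$ be small enough. Let $\Lambda\ge1$ be the unique solution of
\begin{equation}\label{eq:Lambda}
\min\{\gamma(\Lambda/\sqrt{\eps_f},\Lambda),\Lambda\}=\eps_g\Lambda^2,
\end{equation}
and set $\bar S_h=S_h(\Lambda^2/\eps_f,\Lambda)$. The optimal worst-case numbers of upper- and lower-level stochastic gradients for $(\eps_f,\eps_g)$-stationarity in expectation are
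\[
N_f=\Theta\left(\frac{\Lambda}{\eps_f}\Big(\frac{\bar S_f}{\eps_f}\Big)^{\chi_f}\right)\quad\text{and}\quad N_g=\Theta\left(\frac{\Lambda^2}{\eps_f}\Big(\frac{\Lambda^2\bar S_g}{\eps_f}\Big)^{\chi_g}\right).
\]
The optimal numbers of rounds are $\Theta(\Lambda/\eps_f)$ and $\Theta(\Lambda^2/\eps_f)$. Algorithm \ref{alg:main} attains all four bounds at once, in every dimension.
\end{corollary}

We have $\Lambda=\eps_g^{-1}$ without a gradient bound and $\Lambda=\eps_g^{-1/2}$ with one, which gives Table \ref{tab:comparison}. We record three further consequences.

\textbf{Expected Smoothness.} Without a gradient bound, bounded variance gives $N_f=\Theta(\eps_f^{-2}\eps_g^{-1})$ and $N_g=\Theta(\eps_f^{-2}\eps_g^{-4})$. Expected smoothness leaves $N_g$ unchanged and multiplies $N_f$ by $\eps_g^{-1}$. The reason is that progress on $g$ can force $v_f$, and with it the upper-level variance, to grow to order $\Lambda$.

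\textbf{Gradient Growth.} Let $\eps_f=\eps_g=\eps$, assume bounded variance, and let $\|\nabla f\|\le G(1+r)^\alpha$ with $\alpha\in[0,1/2]$. Taking $\gamma(u,v)=(1+u)^{2\alpha}$ gives
\[
N_f=\Theta\big(\eps^{-\min\{\frac{5-3\alpha}{2-2\alpha},\,3\}}\big)\quad\text{and}\quad N_g=\Theta\big(\eps^{-\min\{\frac4{1-\alpha},\,6\}}\big).
\]
Thus every $\alpha\ge1/3$ is as hard as having no gradient bound.

\textbf{Heavy Tails.} Suppose that $\nabla f$ is bounded and that the noise has bounded $p$-th moments. With $\chi=p/(2p-2)$, we obtain $N_f=\Theta(\eps^{-3/2-\chi})$ and $N_g=\Theta(\eps^{-2-2\chi})$. The budgets $\eps^{-4}$ and $\eps^{-7}$ of \cite{cortild} are therefore the optimal ones for $p=5/4$.

\section{Conclusion}

The cost of stationarity in Problem \eqref{eq:P} is governed by the multiplier scale $\Lambda$ in \eqref{eq:Lambda}, and by the size of the noise at distance $\Lambda/\sqrt{\eps_f}$ from $x_0$ and at upper-level gap $\Lambda$. A constant multiplier attains this cost. This bears on the question in \cite{cortild} of how the multiplier should be chosen under noise: in the classes studied here, no adaptive choice improves the worst-case order. We have not optimized the dependence on $L$, $\Delta$, $G$ and $\sigma$, and we make no claim about empirical performance.

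\textbf{Open Question.} Our lower bounds need a dimension that grows with the budget. In fixed dimension, a long search of $g$ might save samples of $f$.
\begin{quote}
\textit{What is the optimal trade-off between upper- and lower-level samples in fixed dimension?}
\end{quote}

\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

In this appendix, Assumptions \ref{ass:problem} and \ref{ass:growth} are in force and $(x_k)$ comes from Algorithm \ref{alg:main}. We use the notation
\begin{gather*}
F=v_f+\lambda v_g\ge0,\qquad d_k=\nabla F(x_k),\qquad \nu_{h,k}^2=\max_{i\le k}\E[\nu_h(x_i)^2],\\
\Sigma_m=\sum_{k<m}\E\|\hat d_k\|^2,\qquad
\mathcal E_m=\E F(x_m)+\frac\eta2\sum_{k<m}\E\|d_k\|^2+\frac\eta{16}\Sigma_m.
\end{gather*}
The functions $F$ and $\nu_h^2$ grow at most quadratically. By Lemma \ref{lem:est} and induction on $k$, all these expectations are therefore finite.

\subsection{Preliminary Results}

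\begin{lemma}[Estimation Error]\label{lem:est}
Let $Y_j$ be the estimate of $\nabla h(y_j)$. Under the median rule,
\[
\E\|Y_j-\nabla h(y_j)\|^2\le\frac{108\,\E[\nu_h(y_j)^2]}{\kappa Q_h}.
\]
Under the recursive rule, with $j'=q_h\lfloor j/q_h\rfloor$,
\[
\E\|Y_j-\nabla h(y_j)\|^2\le\frac{\E[\nu_h(y_{j'})^2]}{\kappa Q_h}+\frac{L^2}{4q_h}\sum_{i=j'+1}^j\E\|y_i-y_{i-1}\|^2.
\]
\end{lemma}
\begin{proof}
For the median rule, condition on the past and write $p=p_h$ and $\nu=\nu_h(y_j)$. Let $X_1,\dots,X_B$ be the centered samples of one batch, and let $s_i$ be independent random signs. Symmetrization and Jensen's inequality give
\[
\E\Big\|\sum_iX_i\Big\|\le2\E\Big\|\sum_is_iX_i\Big\|\le2\E\Big(\sum_i\|X_i\|^2\Big)^{1/2}\le2\E\Big(\sum_i\|X_i\|^p\Big)^{1/p}\le2B^{1/p}\nu.
\]
The distances $Z_1,Z_2,Z_3$ from the three means to $\nabla h(y_j)$ are thus independent, with $\E Z_i\le2\nu/\sqrt{\kappa Q_h}$. Let $Z$ be their median. The two best means are within $2Z$ of each other, hence so are the members of a closest pair. That pair contains one of the two best means, so $\|Y_j-\nabla h(y_j)\|\le3Z$. Since $Z^2\le Z_1Z_2+Z_1Z_3+Z_2Z_3$, we obtain $9\E Z^2\le108\nu^2/(\kappa Q_h)$.

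For the recursive rule, the error at $j'$ has second moment at most $\E[\nu_h(y_{j'})^2]/q_h^2$. Each later step $i$ adds a conditionally centered term with conditional second moment at most $L^2\|y_i-y_{i-1}\|^2/(4q_h)$. These terms are orthogonal martingale increments, so their second moments add.
\end{proof}

\subsection{Descent Analysis and Energy Bound}

\begin{lemma}[Lazy Descent]\label{lem:descent}
For $0\le m\le K$,
\[
\mathcal E_m\le F(x_0)+\frac{162\,\eta\lambda^2}{\kappa K}\sum_{k<m}\left(\frac{\nu_{f,k}^2}{S_f(K,\lambda)}+\frac{\nu_{g,k}^2}{S_g(K,\lambda)}\right).
\]
\end{lemma}
\begin{proof}
The function $F$ is $(1+\lambda)L$-smooth and $\eta(1+\lambda)L\le1/2$. Therefore
\begin{equation}\label{eq:step}
F(x_{k+1})-F(x_k)\le-\eta\langle d_k,\hat d_k\rangle+\frac\eta4\|\hat d_k\|^2=-\frac\eta2\|d_k\|^2-\frac\eta4\|\hat d_k\|^2+\frac\eta2\|\hat d_k-d_k\|^2.
\end{equation}
With $\underline k=n\lfloor k/n\rfloor$, we have
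\[
\tfrac13\|\hat d_k-d_k\|^2\le L^2\|x_k-x_{\underline k}\|^2+\|\widehat\nabla f_k-\nabla f(x_{\underline k})\|^2+\lambda^2\|\widehat\nabla g_k-\nabla g(x_k)\|^2.
\]
We take expectations and sum over $k<m$. First, $\|x_k-x_{\underline k}\|^2\le\eta^2n\sum_{i=\underline k}^{k-1}\|\hat d_i\|^2$, and each $i$ occurs for at most $n$ values of $k$. The first term thus contributes at most $L^2\eta^2n^2\Sigma_m=\Sigma_m/16$.

To the other two terms we apply Lemma \ref{lem:est}. If the upper level uses the recursive rule, each $\|x_{in}-x_{(i-1)n}\|^2$ occurs for at most $q_fn$ values of $k$. These displacements contribute at most $\frac{L^2}{4q_f}\,q_fn\,\eta^2n\,\Sigma_m=\Sigma_m/64$. At the lower level, the displacements contribute at most $\lambda^2L^2\eta^2\Sigma_m/4\le\Sigma_m/64$. Under either rule, it follows that
\[
\sum_{k<m}\E\|\hat d_k-d_k\|^2\le\frac9{32}\Sigma_m+\frac{324}\kappa\sum_{k<m}\left(\frac{\nu_{f,k}^2}{Q_f}+\frac{\lambda^2\nu_{g,k}^2}{Q_g}\right).
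\]
Now sum \eqref{eq:step}, and use \eqref{eq:params} and $\frac14-\frac9{64}\ge\frac1{16}$.
\end{proof}

The energy $\mathcal E_m$ controls both objective gaps and the distance travelled. It therefore controls the noise on the right-hand side of Lemma \ref{lem:descent}.

\begin{lemma}[Energy Bound]\label{lem:energy}
Let $c_L=\max\{1,4/L\}$, $C_0=162c_L\sigma^2/(\kappa L)$ and $\bar e=(1+2\Delta)\exp(C_0)$. For $0\le m\le K$,
\[
\mathcal E_m\le\bar e\lambda,\qquad\E v_f(x_m)\le\bar e\lambda,\qquad\E[r(x_m)^2]\le c_L\bar eK.
\]
\end{lemma}
\begin{proof}
Let $e_k=1+\max_{i\le k}\mathcal E_i/\lambda$. For $i\le k$, the definition of $\mathcal E_i$ and the bound $\eta\lambda\le1/(4L)$ give
\begin{equation}\label{eq:moments}
\E v_f(x_i)\le\lambda e_k,\qquad\E v_g(x_i)\le e_k,\qquad\E[r(x_i)^2]\le\eta^2K\Sigma_i\le16\eta K\mathcal E_i\le c_LKe_k.
\end{equation}
By Jensen's inequality, \eqref{eq:scale} and $S_h\ge1$,
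\[
\nu_{h,k}^2\le\sigma^2\big(S_h(c_LKe_k,\lambda e_k)+e_k\big)\le2c_L\sigma^2e_kS_h(K,\lambda).
\]
Since $F(x_0)\le2\lambda\Delta$, Lemma \ref{lem:descent} yields $e_m\le1+2\Delta+\frac{C_0}K\sum_{k<m}e_k$. By induction, $e_m\le(1+2\Delta)(1+C_0/K)^m\le\bar e$. Together with \eqref{eq:moments}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{coro:rates}}

\textbf{Residuals.} Since $n\le2\lambda$, Lemma \ref{lem:energy} gives
\[
\E\|\nabla F(\hat x)\|^2\le\frac{2\mathcal E_K}{\eta K}\le\frac{16L\bar e\lambda^2}K.
\]
Smoothness gives $\E\|\nabla f(\hat x)\|^2\le2L\bar e\lambda$. Jensen's inequality and \eqref{eq:scale} also give
\[
\E\|\nabla f(\hat x)\|^2\le G^2\gamma\big(\sqrt{c_L\bar eK},\bar e\lambda\big)\le G^2c_L\bar e\,\gamma(\sqrt K,\lambda).
\]
Hence $\E\|\nabla f(\hat x)\|^2=\cO(\Gamma)$. The bound on $\nabla g$ follows from $\lambda^2\|\nabla g\|^2\le2\|\nabla F\|^2+2\|\nabla f\|^2$ and $\lambda^2/K\le1\le\Gamma$.

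\textbf{Cost.} The algorithm computes $J_h\le\lceil K_h\rceil\le2K_h$ estimates at level $h$. The median rule costs $3J_h\lceil(\kappa Q_h)^{\chi_h}\rceil$ gradients. The recursive rule costs at most $\lceil J_h/q_h\rceil q_h^2+8q_hJ_h\le9q_hJ_h+q_h^2$. By \eqref{eq:scale}, $S_h(K,\lambda)\le KS_h(1,1)$, so $Q_h\le S_h(1,1)K_h^2$ and $q_h=\cO(K_h)$. Both costs are thus $\cO(K_hQ_h^{\chi_h})$, which proves Theorem \ref{thm:upper}.

\textbf{Schedules.} Let $\lambda=K^a$. We always have $\Gamma\le K^a$, and the envelope $\gamma(u,v)=(1+u)^{2\alpha}$ gives $\Gamma=\cO(K^\alpha)$. This proves the first item of Corollary \ref{coro:rates}. In the anytime scheme, the last completed run has horizon in $(K/4,K]$, and the current one has horizon at most $2K$. Doubling the horizon multiplies $K_hQ_h^{\chi_h}$ by at least $\sqrt2$ and, by \eqref{eq:scale}, by at most a constant. The costs therefore sum geometrically, which proves the second item.\qed

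\section{Proofs of the Lower Bounds}\label{app:lower}

Fix $K$, $\lambda$ and $h$ as in Theorem \ref{thm:lower}, and translate so that $x_0=0$. The letter $C$ denotes constants that may change from line to line and depend at most on $S_h(1,1)$. Set
\[
R=\sqrt K,\qquad\mu_f=\frac\lambda R,\qquad\mu_g=\frac1R,\qquad s=\frac{\sqrt\Gamma}\lambda.
\]
Then $\mu_g\le\mu_f\le1$ and $s\le1$. Moreover, $K_h=R/\mu_h$ and $Q_h=S_h(K,\lambda)/\mu_h^2$.

\subsection{A Scalar Problem with Large Multipliers}

The scalar problem alternates between two kinds of intervals. On the first, $g$ decreases and $f$ climbs as steeply as $\gamma$ allows. On the second, $g$ is flat and $f$ decreases slowly. Neither kind contains a stationary point.

\begin{lemma}[Scalar Instance]\label{lem:scalar}
There are $16$-smooth functions $f_0,g_0\colon\R\to\R$ vanishing at $0$, and a point $t_*>R$, such that:
\begin{enumerate}
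\item $g_0$ is minimized at $t_*+1$, and $\min g_0\ge-12$;
\item $f_0(t)\ge\mu_f|t|-8$ for all $t$;
\item $f_0'(t)^2\le81\max\{1,\min\{\gamma(|t|,\mu_f|t|),\mu_f|t|\}\}$ for all $t$;
\item if $t\le t_*$, then $g_0'(t)\le0$, and either $g_0'(t)=-s$ or $f_0'(t)=-\mu_f$;
\item if $t\ge t_*$, then $f_0'(t)\ge7\sqrt\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J=\lfloor\log_2\lambda\rfloor$. For $0\le i\le J$, define
\[
V_i=2^{i-J}\lambda,\qquad t_i=\frac{V_i}{\mu_f},\qquad G_i=\sqrt{\min\{\gamma(t_i,V_i),V_i\}},\qquad w_i=\frac{V_i}{G_i}.
\]
Then $V_0\in[1,2)$, $t_J=R$, $G_J=\sqrt\Gamma$, $w_J=1/s$ and $1\le G_i\le w_i\le t_i$. By \eqref{eq:scale}, $G_{i+1}\le\sqrt2G_i$, so $w_{i+1}\ge\sqrt2w_i$. The intervals $I_i=[t_i,t_i+w_i]\subset[t_i,2t_i]$ have disjoint interiors. Let $I$ be their union, $t_*=t_J+w_J/2$ and $\tau(u)=[1-|2u-1|]_+$. For $t\le t_*$, set
\[
f_0'(t)=-\mu_f+8\sum_{i=0}^JG_i\,\tau\Big(\frac{t-t_i}{w_i}\Big)\quad\text{and}\quad g_0'(t)=-s\,[1-\dist(t,I)]_+.
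\]
For $t\ge t_*$, set $f_0'(t)=8\sqrt\Gamma-\mu_f$ and $g_0'(t)=s\min\{t-t_*-1,1\}$. Both derivatives are continuous, and they are $16$-Lipschitz because $G_i\le w_i$ and $s\le1$.

Items 4 and 5 are immediate. Item 3 holds because $|f_0'(t)|\le1$ for $t<t_0$, and otherwise $|f_0'(t)|\le9G_i$ for the largest $i$ with $t_i\le t$. For item 1, $g_0'$ is nonpositive before $t_*+1$ and nonnegative after it, and
\[
-g_0(t_*+1)\le s\Big(1+\sum_i(w_i+2)\Big)\le1+\frac{3sw_J}{1-2^{-1/2}}\le12.
\]
Item 2 is clear for $t\le t_0$, since $\mu_ft_0<2$. The $j$-th tent in $f_0'$ has integral $4V_j$. For $t_i\le t\le\min\{2t_i,t_*\}$, we thus have
\[
f_0(t)-\mu_ft\ge-4V_i+4\sum_{j<i}V_j=-4V_0\ge-8.
\]
Beyond $t_*$, the function $f_0(t)-\mu_ft$ is increasing.
\end{proof}

\subsection{A Chain Split Between the Levels}

Fix a $C^\infty$ function $\varsigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\varsigma'>0$ on $(0,1)$. Let
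\[
\varphi(u)=\varsigma(u-2),\qquad\psi(u)=\varsigma\Big(\frac{2-u}4\Big),\qquad\rho(u)=\int_u^4\varsigma(2|w|-1)\,\varsigma(4-w)\,dw.
\]
The function $\rho$ is nonnegative, constant on $[-\frac12,\frac12]$ and zero on $[4,\infty)$. It satisfies $\rho(0)\le4$, $-1\le\rho'\le0$ and $|\rho''|\le C$, and $\rho'(u)=-1$ whenever $|u|\ge1$ and $u\le3$. For $z\in\R^T$, define
\[
A(z)=\sum_{i=1}^T\rho(z_i)\quad\text{and}\quad P(z)=\sum_{j=1}^T\psi(z_j)\prod_{i<j}\varphi(z_i).
\]
The sum $A$ stores the descent, but says nothing about coordinates near zero. The term $P$ points to the first such coordinate.

\begin{lemma}[Chain Properties]\label{lem:chain}
There are constants $C,\beta_0\ge1$ and $c_0\in(0,1]$, independent of $T$, such that:
\begin{enumerate}
\item $0\le P\le1$, $\|\nabla P\|\le C$ and $\|\nabla^2P\|_{\mathrm{op}}\le C$;
\item if $z_T<3$ and $\beta\ge\beta_0$, then some index $j$ satisfies $z_j<3$ and $\partial_j(P+\beta A)(z)\le-c_0$;
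\item if $|z_i|>4$ and $\beta\ge0$, then $z_i\,\partial_i(P+\beta A)(z)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The $j$-th summand of $P$ is nonzero only if $z_j<2$ and $z_i>2$ for all $i<j$. So at most one summand is nonzero at any point. In every other summand, some factor vanishes together with all its derivatives. As $\psi$, $\psi'$ and $\psi''$ are bounded, it suffices to bound the derivatives of $\Phi=\prod_{i<j}\varphi_i$, where $\varphi_i=\varphi(z_i)$.

The function $1-\varphi$ is nonnegative and has a bounded second derivative, so $(\varphi')^2\le C(1-\varphi)$. Hence
\[
\|\nabla\Phi\|^2\le C\sum_i(1-\varphi_i)\prod_{l\ne i}\varphi_l,\qquad
\sum_{i\ne k}(\partial_i\partial_k\Phi)^2\le2C^2\sum_{i<k}(1-\varphi_i)(1-\varphi_k)\prod_{l\ne i,k}\varphi_l.
\]
The sums on the right are the probabilities of exactly one and exactly two failures in independent trials with success probabilities $\varphi_i$. Both are at most $1$. The diagonal part of $\nabla^2\Phi$ has operator norm at most $\sup|\varphi''|$.

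2. Let $\beta_0=1+C$, where $C$ bounds $\|\nabla P\|$, and let $c_0=\min\{1,\min_{|u|\le1}|\psi'(u)|\}>0$. Take the first $j$ with $z_j<3$. If $|z_j|\ge1$, then $\rho'(z_j)=-1$, so $\partial_j(P+\beta A)\le-1$. If $|z_j|<1$, the summands of $P$ after the $j$-th vanish near $z$, and $\varphi(z_i)=1$ for $i<j$. Then $\partial_jP=\psi'(z_j)\le-c_0$, while $\rho'(z_j)\le0$.

3. Here $\partial_iP=0$. Also, $\rho'(z_i)$ equals $0$ if $z_i>4$ and $-1$ if $z_i<-4$.
\end{proof}

\subsection{The Hard Instance}

For the first item of Theorem \ref{thm:lower}, choose a probability and a length scale by
\[
\pi=Q_h^{-p_h/(2p_h-2)},\qquad
\ell=\begin{cases}\min\{\mu_h\sqrt{Q_h},R/4\}&\text{if level $h$ must be mean-square smooth},\\ \mu_h&\text{otherwise}.\end{cases}
\]
For the second item, choose $\pi=1$ and $\ell=\mu_h$. Let $T=\lfloor R/\ell\rfloor$. In all cases, $\mu_h\le\ell\le R/4$ and $R/(2\ell)\le T\le K$. Consequently,
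\begin{equation}\label{eq:count}
T/\pi\ge K_hQ_h^{\chi_h}/2\ \text{ for the first item},\qquad T/\pi\ge K_h/2\ \text{ for the second}.
\end{equation}

Write $\cH=\R\times\cH'$ and $x=(t,y)$, and let $u_1,\dots,u_T\in\cH'$ be orthonormal. Let $D=D_0R$, where $D_0\ge14$ is an absolute constant fixed below. Define
\[
\Pi(y)=\Big(1-\varsigma\Big(\frac{\|y\|}D-1\Big)\Big)y,\qquad z_i(y)=\frac{\langle u_i,\Pi(y)\rangle}\ell,\qquad\theta(t)=\varsigma\Big(\frac{2t}R-1\Big).
\]
The map $\Pi$ is the identity for $\|y\|\le D$, and $\|\Pi\|\le2D$. Its first and second derivatives are bounded by $C$ and $C/D$. Let
\[
\Psi(t,y)=\mu_h\ell\,\theta(t)\big(P(z(y))-1\big)\quad\text{and}\quad W(y)=\beta_0\mu_g\ell\,A(z(y)).
\]
The instance is
\begin{equation}\label{eq:instance}
f=f_0(t)+\mathbf 1_{h=f}\,\Psi,\qquad g=g_0(t)+W(y)+\tfrac12\big[\|y\|-D/2\big]_+^2+\mathbf 1_{h=g}\,\Psi.
\end{equation}
The realization $h_\xi$ is obtained by replacing $\Psi$ with $(\xi/\pi)\Psi$, where $\xi\sim\mathrm{Bernoulli}(\pi)$. The other level is exact.

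By Lemma \ref{lem:chain}, the chain rule and the bounds $\|\nabla A\|\le\sqrt T\le R$ and $\mu_g\le\ell\le R\le D$,
\begin{equation}\label{eq:derivs}
\begin{gathered}
\|\nabla\Psi\|\le C\mu_h,\qquad\|\nabla^2\Psi\|_{\mathrm{op}}\le\frac{C\mu_h}\ell,\\
\|\nabla W\|\le C\mu_g\sqrt T\le C,\qquad\|\nabla^2W\|_{\mathrm{op}}\le C\mu_g\Big(\frac1\ell+\frac{\sqrt T}D\Big)\le C.
\end{gathered}
\end{equation}
These constants are absolute and do not depend on $D_0$. We fix $D_0\ge14$ so large that $D_0/2\ge1+\|\nabla\Psi\|+\|\nabla W\|$ everywhere.

\begin{lemma}[Admissibility]\label{lem:admissible}
There is $c_1\in(0,1]$, independent of $K$, $\lambda$ and the vectors $u_i$, such that \eqref{eq:instance} satisfies all the imposed assumptions once every realization is multiplied by $c_1$.
\end{lemma}
\begin{proof}
We first verify the assumptions with $L,\Delta,G,\sigma$ replaced by $C$.

\textit{Smoothness and gaps.} Both functions are $C$-smooth by \eqref{eq:derivs} and $\mu_h\le\ell$. Every term of $g$ is minimized at $t=t_*+1$ and $y=4\ell\sum_iu_i$, because there $\|y\|\le4R\le D/2$, $\theta=1$ and $A=P=0$. Thus $\argmin g\ne\emptyset$, and $v_g(0)\le12+4\beta_0\mu_g\ell T+\mu_g\ell\le13+4\beta_0$.

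If $h=f$, then $\Psi$ vanishes for $t\le R/2$ and is at least $-\mu_fR/4$ elsewhere. So, for either $h$, Lemma \ref{lem:scalar} gives $f\ge\mu_f|t|/2-8$. As $f(0)=0$, we obtain $v_f(0)\le8$ and
\begin{equation}\label{eq:height}
v_f(x)\ge\mu_f|t|/2-8.
\end{equation}

\textit{Gradient growth.} We have $\|\nabla f\|\le|f_0'(t)|+C$, and we apply item 3 of Lemma \ref{lem:scalar}. If $\mu_f|t|\le32$, then $f_0'(t)^2\le C$. Otherwise, $v_f\ge\mu_f|t|/4$ by \eqref{eq:height}, so $\gamma(|t|,\mu_f|t|)\le4\gamma(r,v_f)$ by \eqref{eq:scale}. In both cases, $\|\nabla f\|^2\le C\gamma(r,v_f)$.

\textit{Noise.} The noise equals $(\xi/\pi-1)\nabla\Psi$, and it vanishes if $\pi=1$ or $t\le R/2$. For $t\ge R/2$, we have $r^2\ge K/4$ and $v_f\ge\lambda/4-8\ge\lambda/8$. With $p=p_h$, we have $\E|\xi/\pi-1|^p\le2\pi^{1-p}$, and so
\[
\big(\E\|\nabla h_\xi-\nabla h\|^p\big)^{2/p}\le C\mu_h^2Q_h=CS_h(K,\lambda)\le8C\,S_h(r^2,v_f).
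\]

\textit{Mean-square smoothness.} This is automatic at an exact level. Suppose it is imposed at a noisy level $h$. Then $\pi=1/Q_h$, and $\mu_h^2Q_h=S_h(K,\lambda)\le R^2S_h(1,1)$ implies $\mu_h^2Q_h\le C\ell^2$. By \eqref{eq:derivs},
\[
\E\|\nabla h_\xi(x)-\nabla h_\xi(x')\|^2\le C\Big(1+\frac{\mu_h^2}{\pi\ell^2}\Big)\|x-x'\|^2\le C\|x-x'\|^2.
\]

\textit{Scaling.} Multiplication by $c_1$ scales the smoothness constants and the gaps by $c_1$. It scales the left-hand sides in Assumption \ref{ass:growth} by $c_1^2$, whereas $S(u,c_1v)\ge c_1S(u,v)$ for every envelope $S$. A small enough $c_1$ therefore gives the prescribed constants.
\end{proof}

\begin{lemma}[Location of Stationary Points]\label{lem:location}
If $x=(t,y)$ is $(c_0^2\mu_f^2/16,\,s^2/4)$-stationary for \eqref{eq:instance}, then $z_T(y)\ge3$.
\end{lemma}
\begin{proof}
We have $\|\nabla g(x)\|\le s/2$ and $\|\nabla f(x)+\tilde\lambda\nabla g(x)\|\le c_0\mu_f/4$ for some $\tilde\lambda\ge0$.

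\textit{Step 1: the multiplier is large.} Since $\theta'\ge0$ and $P\le1$, we have $\partial_t\Psi\le0$. If $t\le t_*$, item 4 of Lemma \ref{lem:scalar} gives $\partial_tg\le-s$ or $\partial_t(f+\tilde\lambda g)\le-\mu_f$. Both are impossible. Hence $t>t_*>R$, and $\theta=1$ near $t$. Item 5 now gives $\tilde\lambda s/2\ge7\sqrt\Gamma-1/4$, so $\tilde\lambda\ge\sqrt\Gamma/s=\lambda$.

\textit{Step 2: the residual in $y$.} If $\|y\|\ge D$, the choice of $D_0$ gives $\|\nabla_yg\|\ge1>s/2$. So $\|y\|<D$, and $\Pi$ is the identity near $y$. Write $\bar y=y/\ell$, so that $z_i=\langle u_i,\bar y\rangle$. Then $\nabla_y(f+\tilde\lambda g)=\mu b$, where
\[
b=\sum_i\partial_i(P+\beta A)(z)\,u_i+\omega\bar y,\qquad
(\mu,\beta)=\begin{cases}(\mu_f,\ \beta_0\tilde\lambda/\lambda)&\text{if }h=f,\\(\tilde\lambda\mu_g,\ \beta_0)&\text{if }h=g.\end{cases}
\]
The coefficient $\omega\ge0$ comes from the quadratic term of $g$, and is positive only if $\|y\|>D/2$. By Step 1, $\mu\ge\mu_f$ and $\beta\ge\beta_0$ in both cases. In particular, $\|b\|\le c_0/4$.

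\textit{Step 3: the chain is complete.} Suppose that $z_T<3$, and take $j$ from item 2 of Lemma \ref{lem:chain}. From $\langle b,u_j\rangle\ge-c_0/4$ we get $\omega z_j\ge3c_0/4$. As $z_j<3$, this gives $\omega>c_0/4$. Therefore $\|\bar y\|>D/(2\ell)\ge7\sqrt T$. The vector $y^\circ=\bar y-\sum_{|z_i|\le4}z_iu_i$ is an orthogonal projection of $\bar y$, and $\|y^\circ\|\ge3\sqrt T\ge1$. By item 3 of Lemma \ref{lem:chain},
\[
\langle b,y^\circ\rangle=\sum_{|z_i|>4}z_i\,\partial_i(P+\beta A)(z)+\omega\|y^\circ\|^2\ge\omega\|y^\circ\|^2.
\]
Thus $\|b\|\ge\omega\|y^\circ\|>c_0/4$, a contradiction.
\end{proof}

\begin{lemma}[Hiding the Directions]\label{lem:hide}
Let $\dim\cH'\ge d:=T+\lceil256D_0^2T^3(M+1)\rceil$. Consider an algorithm that submits at most $M$ points and makes at most $N\le T/(4\pi)$ calls at level $h$. Then $u_1,\dots,u_T$ can be chosen so that its output on \eqref{eq:instance} satisfies $|z_T|<1/2$ with probability at least $1/2$.
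\end{lemma}
\begin{proof}
For $0\le j\le T$, let $\mathcal I_j$ be the oracle obtained from \eqref{eq:instance} by setting $z_i\equiv0$ for $i>j$. It depends only on $u_1,\dots,u_j$. We couple the runs on all these oracles by using the same internal randomness and the same Bernoulli sequence $\xi_1,\xi_2,\dots$, where $\xi_l$ answers the $l$-th call at level $h$. A call is \textit{successful} if it is at level $h$ and its sample equals $1$. Let $X_j$ be the set of at most $M+1$ points submitted or returned in the run on $\mathcal I_j$.

\textit{Choice of the directions.} Fix $d$ orthonormal vectors in $\cH'$. Since $\|\Pi\|\le2D$, Bessel's inequality shows that, for each $y$, at most $16D^2/\ell^2\le64D_0^2T^2$ of them satisfy $|\langle u,\Pi(y)\rangle|\ge\ell/2$. Suppose $u_1,\dots,u_{j-1}$ have been chosen, so that the random set $X_{j-1}$ is defined. By averaging over the unused vectors, we find one, called $u_j$, such that
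\[
\mathbb P\big(|z_j|\ge1/2\text{ at some point of }X_{j-1}\big)\le\frac{64D_0^2T^2(M+1)}{d-T}\le\frac1{4T}.
\]
Let $\mathcal G$ be the event that $|z_j|<1/2$ on $X_{j-1}$ for every $j$. Then $\mathbb P(\mathcal G)\ge3/4$.

\textit{Comparison of the runs.} We claim that, on $\mathcal G$, the runs on $\mathcal I_j$ and $\mathcal I_{j-1}$ agree up to and including the submission of the $j$-th successful call. If there is no such call, they agree entirely. We argue by induction on $j$. Take a call common to both runs, with at most $j-1$ successes up to and including it. It suffices to show that it receives the same answer in both.

Its points lie in $X_{j-1}$, so $|z_j|<1/2$ and $\rho(z_j)=\rho(0)$ near each of them. All terms other than $\Psi$ therefore agree near these points. If the call is not successful, $\Psi$ does not enter the answer. If it is successful, then $j\ge2$, and by the claim for $j-1$ the call is also submitted in the run on $\mathcal I_{j-2}$. Hence $|z_{j-1}|<1/2$, and $\varphi(z_{j-1})=0$ near its points. There $P$ does not depend on $z_j$, so the answers agree again. This proves the claim.

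By Markov's inequality, $\mathbb P(\xi_1+\dots+\xi_N\ge T)\le N\pi/T\le1/4$. With probability at least $1/2$, the event $\mathcal G$ thus holds and fewer than $T$ calls succeed. The output on $\mathcal I_T$ then lies in $X_{T-1}$, and so it satisfies $|z_T|<1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{coro:complexity}}

\textbf{Theorem \ref{thm:lower}.} Use the instance \eqref{eq:instance} scaled by $c_1$, which is admissible by Lemma \ref{lem:admissible}. An algorithm for the scaled instance is also an algorithm for the unscaled one. By \eqref{eq:count} and $T\le K$, the hypotheses of either item imply those of Lemma \ref{lem:hide}. So $|z_T|<1/2$ at the output with probability at least $1/2$. By Lemma \ref{lem:location}, such a point is not $(c_1^2c_0^2\mu_f^2/16,\,c_1^2s^2/4)$-stationary for the scaled instance. Since $\mu_f^2=\lambda^2/K$ and $s^2=\Gamma/\lambda^2$, the theorem holds with $c=c_1^2c_0^2/16$.\qed

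\medskip
\textbf{Corollary \ref{coro:complexity}.} Let $\eps_f,\eps_g\in(0,1]$ and define
\[
\phi(\Lambda,\eps_f)=\Lambda^{-2}\min\{\gamma(\Lambda/\sqrt{\eps_f},\Lambda),\Lambda\}.
\]
This function is continuous, and $\Lambda^{-2}\le\phi\le\Lambda^{-1}$ for $\Lambda\ge1$. By \eqref{eq:scale}, for $t\ge1$,
\[
\phi(t\Lambda,\eps_f)\le\phi(\Lambda,\eps_f)/t\quad\text{and}\quad\phi(\Lambda,\eps_f)\le\phi(\Lambda,\eps_f/t)\le\sqrt t\,\phi(\Lambda,\eps_f).
\]
Hence \eqref{eq:Lambda} has a unique solution $\Lambda\ge1$, which lies in $[\eps_g^{-1/2},\eps_g^{-1}]$. Dividing both tolerances by $t$ multiplies it by a factor in $[1,t^{3/2}]$. By \eqref{eq:scale} again, a constant rescaling of the tolerances changes each of the four expressions in the corollary by at most a constant factor.

Take $\lambda=\Lambda$ and $K=\lceil\Lambda^2/\eps_f\rceil$. Then $\lambda^2/K\in[\eps_f/2,\eps_f]$ and $\Gamma/\lambda^2\in[\eps_g,2\eps_g]$, and the quantities $K_h$ and $K_hQ_h^{\chi_h}$ have the stated orders. The upper bounds follow from Theorem \ref{thm:upper} after rescaling the tolerances.

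Conversely, by Markov's inequality, an output that is $(\eps_f,\eps_g)$-stationary in expectation is $(8\eps_f,8\eps_g)$-stationary with probability at least $3/4$. Apply Theorem \ref{thm:lower} with the parameters $\lambda$ and $K$ belonging to the tolerances $(16\eps_f/c,16\eps_g/c)$. For small enough $\eps_f$ and $\eps_g$, these satisfy $64\le\lambda\le\sqrt K$, and the lower bounds follow.\qed

\end{document}
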